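# Partition Averaging Inflates Smoothly Varying Precision Matrices, with Exact Rates for a Scalar Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PxG model of Niu, Ni, Pati and Mallick estimates a covariate-dependent precision matrix by averaging over random partitions of the sample. We determine the limits of this procedure for the Gaussian–G-Wishart model with its default priors, in fixed dimension. The true precision matrix is a nonconstant, twice continuously differentiable function of the covariates, with bounded spectrum. The covariate density is smooth and positive with Gaussian tails, and derivatives grow at most polynomially. For a scalar covariate, the mean absolute error of every nonconstant partial correlation curve is of exact order $n^{-2/7}(\log n)^{1/7}$, as is the Hellinger contraction rate. This holds at every such truth, including analytic and parametric ones. The precision matrix is moreover overestimated by at least this order, even after averaging over a region where it varies. Equal-tailed credible intervals for such averages have coverage tending to zero, whereas the corresponding averages of covariance matrices have polynomially smaller error. With $p$ covariates, the results on contraction and bias hold with exponent $2/(p+6)$, up to a factor $\log n$. The exact logarithm comes from a sharp lower bound for approximation by normal mixtures with unequal variances.

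*Keywords:* Product partition model; Gaussian graphical model; G-Wishart prior; posterior lower bound; location-scale mixture.

## 1 Introduction

Gaussian graphical models describe conditional dependence through a precision matrix. In a heterogeneous population this matrix may change with covariates. Niu et al. (2023) allow for such change with the PxG model. A product partition model with covariates (Müller et al., 2011) divides the sample into clusters, each cluster receives a graph and a constant precision matrix, and the posterior is averaged over partitions. The resulting estimate varies continuously, although each partition gives only finitely many matrices. We ask how accurate this estimate can be.

**Existing literature on rates for mixture and partition models.** Niu et al. (2023) prove that their prior supports Hölder covariance functions of a scalar covariate. They state a nearly parametric rate for a fractional posterior when the truth is a finite mixture, and suggest that the rates for smooth densities are recovered as the number of components grows. A finite mixture of their kernels is conditionally Gaussian only if its precision matrix is constant. Their rate therefore does not cover smoothly varying Gaussian graphical models.

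Mixtures with a common bandwidth and free response means adapt to every smoothness (Shen et al., 2013; Norets and Pati, 2017). With component-specific inverse-Wishart covariances, Canale and De Blasi (2017) obtain the slower rate $n^{-\beta/(2\beta+d+2)}$, up to logarithms, for $\beta$-smooth densities on $\mathbb R^d$. They trace the loss to the prior cost of narrow components; see also Naulet and Rousseau (2016). These are the results closest to ours, and they are upper bounds. Ascolani (2026) obtains two-sided results on weights and clusters when the truth is a finite location mixture. Ma et al. (2024) prove approximation lower bounds for location mixtures and identify general location-scale mixtures as an open case.

Two related phenomena are known in other models. Averaging random partitions can reach smoothness two for random forests (Mourtada et al., 2020), and nonparametric posteriors can be biased for smooth functionals at specially chosen truths (Rivoirard and Rousseau, 2012; Castillo and Rousseau, 2015).

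**Outline of the approach.** A mixture of different centered Gaussians is not Gaussian, so a good fit requires narrow clusters. Narrow clusters have small prior probability, and many are needed to reproduce the covariate density. We find the width at which these effects balance. A lower bound for posterior draws does not imply one for their average, since errors might cancel. We therefore construct linear statistics in which the errors of the draws have a common sign.

**Novelties of the results.** Under Assumption 3.1 below, we obtain the following.

**(1) An exact rate for the estimator.** For a scalar covariate, upper and lower bounds for the partition-averaged partial correlations match up to constants, at each truth for which the curve is nonconstant.

**(2) A bias of known sign.** For any fixed number of covariates, partition averaging inflates the precision matrix, and credible intervals miss its regional averages. The covariance matrix has no bias of this order.

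**(3) A location-scale lower bound.** We determine, up to a constant, how many narrow normal components of arbitrary variances are needed to approximate a flat function on the circle.

Section 2 specifies the model and Section 3 states the results. Section 4 gives an example and Section 5 discusses limitations. Proofs are in the appendices.

## 2 General Formulation

We observe $\mathcal D_n=\{(x_i,y_i)\}_{i\le n}$ with $x_i\in\mathbb R^p$ and $y_i\in\mathbb R^q$, where $p$ and $q$ are fixed. Let $\phi_\sigma$ be the $N_p(0,\sigma^2I)$ density. For $\theta=(\mu,\sigma,\Omega)$, write $\Sigma=\Omega^{-1}$ and
$$k_\theta(x,y)=\phi_\sigma(x-\mu)\,N_q(y;0,\Sigma).$$
With the default cohesion and similarity functions, the Gaussian–G-Wishart PxG posterior is the posterior of the mixture
$$P(z_i=j\mid\Theta)=\pi_j,\qquad (x_i,y_i)\mid z_i,\Theta\sim k_{\theta_{z_i}},\qquad \Theta=(\pi_j,\theta_j)_{j\ge1}.$$
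Here $\pi_j=\beta_j\prod_{l<j}(1-\beta_l)$ with independent $\beta_j\sim\mathrm{Beta}(1,\alpha)$. The atoms $\theta_j$ are i.i.d. and independent of the weights, with
$$\sigma^2\sim IG(b_1,b_2),\qquad \mu\mid\sigma\sim N_p(\mu_0,\sigma_0^2\sigma^2I).$$
Independently of $(\mu,\sigma)$, a graph $G$ has independent edges of probability $\alpha_G\in(0,1)$. Given $G$, the matrix $\Omega$ has density proportional to $|\Omega|^{(b-2)/2}e^{-\mathrm{tr}(D\Omega)/2}$ on the positive definite matrices vanishing at the non-edges. All hyperparameters are fixed, with $b>2$ and $D\succ0$, and the number of components is not truncated.

Write $p_\Theta=\sum_j\pi_jk_{\theta_j}$, $\phi_j=\phi_{\sigma_j}(\cdot-\mu_j)$ and $f_\Theta=\sum_j\pi_j\phi_j$. The *partition-averaged estimates* for observation $i$ are
$$\widehat\Omega_i=E(\Omega_{z_i}\mid\mathcal D_n),\qquad \widehat\Sigma_i=E(\Sigma_{z_i}\mid\mathcal D_n),\qquad \widehat\varphi_i=E\{\varphi(\Omega_{z_i})\mid\mathcal D_n\},$$
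where $\varphi$ is a real function of the precision matrix. The *prediction* at a new covariate is
$$\widetilde\Omega(x)=E\Big\{\sum_j\pi_j(x)\Omega_j\,\Big|\,\mathcal D_n\Big\},\qquad \pi_j(x)=\pi_j\phi_j(x)/f_\Theta(x).$$

We use $\|\cdot\|$ for the Euclidean and operator norms and put $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

## 3 Theoretical Properties of Partition Averaging

### 3.1 Assumptions

**Assumption 3.1** (True distribution). The observations are i.i.d. from $P_0$, with density $p_0(x,y)=f_0(x)N_q\{y;0,\Sigma_0(x)\}$, where:

1. $0<f_0(x)\le Ce^{-c\|x\|^2}$.
2. $\Omega_0=\Sigma_0^{-1}$ is nonconstant, with values in $\mathcal K=\{\Omega:\Lambda^{-1}I\preceq\Omega\preceq\Lambda I\}$ for some $\Lambda>1$.
3. $\log f_0$ and $\Omega_0$ are $C^2$, and their first and second derivatives grow at most polynomially.

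Any finite normal mixture is an admissible $f_0$, so the covariate model may be exactly correct. Define
$$\epsilon_n=\Big\{\frac{(\log n)^{p/2}}{n}\Big\}^{2/(p+6)},\qquad
\underline\epsilon_n=\begin{cases}\epsilon_n,&p=1,\\ \epsilon_n/\log n,&p\ge2.\end{cases}$$
For $p=1$, both equal $n^{-2/7}(\log n)^{1/7}$.

### 3.2 Exact rates

We begin with the approximation bound. On $\mathbb T=\mathbb R/2\pi\mathbb Z$ with Lebesgue measure, let $\vartheta_t$ be the wrapped $N(0,t)$ density.

**Lemma 3.1.** *Let $F=\sum_{j=1}^Kw_j\vartheta_{\sigma_j^2}(\cdot-\mu_j)$ with $w_j,\sigma_j>0$, and let $0<s\le1$ and $0<\delta\le1/100$. If $\|F-1\|_1\le\delta$ and $\sum_{\sigma_j>s}w_j\le1/1500$, then*
$$\#\{j:\sigma_j\le s\}\ \ge\ \frac{\sqrt{\log(1/\delta)}}{4s}.$$

*Proof.* See Appendix A.

By Poisson summation, equally spaced components of width $s$ attain this order. Unequal variances can therefore save only a constant factor.

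Call $\varphi$ *regular* if it is bounded and measurable on the positive definite cone and $C^2$ on a neighborhood of $\mathcal K$. Every partial correlation $-\Omega_{kl}/\sqrt{\Omega_{kk}\Omega_{ll}}$ is regular.

**Theorem 3.1** (Rates). *Suppose Assumption 3.1 holds and $\varphi$ is regular. There are $c,C>0$ such that the following hold with $P_0$-probability tending to one.*

1. $\Pi\{c\underline\epsilon_n\le h(p_\Theta,p_0)\le C\epsilon_n\mid\mathcal D_n\}\ge1-1/n$.
2. $n^{-1}\sum_i|\widehat\varphi_i-\varphi\{\Omega_0(x_i)\}|\le C\epsilon_n$.
3. *If $p=1$ and $\varphi\circ\Omega_0$ is nonconstant, then* $n^{-1}\sum_i|\widehat\varphi_i-\varphi\{\Omega_0(x_i)\}|\ge c\epsilon_n$.

*Proof.* See Appendix C.

These lower bounds hold at each truth separately. No further smoothness or parametric structure improves them.

### 3.3 Bias and credible intervals

Let $\mathcal O=\{x:\nabla\Omega_0(x)\ne0\}$ and $r_n=(\log n)^3\epsilon_n^{3/2}$. Note that $r_n$ is polynomially smaller than $\underline\epsilon_n$.

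**Theorem 3.2** (Inflation of the precision matrix). *Suppose Assumption 3.1 holds. Let $w\ge0$ be Lipschitz with compact support in $\mathcal O$. Let $v$ be a unit vector such that $\Omega_0(\cdot)v$ has nonzero derivative at some point where $w>0$. There are $c,C>0$ such that statements 1–3 hold with $P_0$-probability tending to one, and statement 4 holds in $P_0$-probability.*

1. $\big\|n^{-1}\sum_iw(x_i)\{\widehat\Sigma_i-\Sigma_0(x_i)\}\big\|\le Cr_n$.
2. *The matrix $B_n=n^{-1}\sum_iw(x_i)\{\widehat\Omega_i-\Omega_0(x_i)\}$ satisfies $B_n\succeq-Cr_nI$ and $v^TB_nv\ge c\underline\epsilon_n$.*
3. $\int w\,v^T(\widetilde\Omega-\Omega_0)v\,f_0\ge c\underline\epsilon_n$.
4. *With $T_n=n^{-1}\sum_iw(x_i)v^T\Omega_{z_i}v$ and $T_0=\int w\,v^T\Omega_0v\,f_0$,*
$$\Pi(T_n\ge T_0+c\underline\epsilon_n\mid\mathcal D_n)\to1.$$

*Hence an equal-tailed credible interval for $T_n$, of any fixed level, contains $T_0$ with probability tending to zero.*

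*Proof.* See Appendix D.

Suitable $w$ and $v$ exist for every truth in Assumption 3.1. Statement 3 shows that the bias persists at new covariates. The proof also gives the lower bound $c\underline\epsilon_n$ when $v^T\Omega v$ is capped at $2\Lambda$ before averaging. The capped function is regular, so for $p=1$ its bias has exact order $\epsilon_n$ by Theorem 3.1.

## 4 Example: Chain Graph with Varying Edge Strength

Let $A$ be the adjacency matrix of the five-node chain, and take
$$x\sim N(0,1),\qquad \Omega_0(x)=1.4I+0.8\tanh(x)A.$$
These are the precision matrices of Example 2 in Niu et al. (2023), indexed by a Gaussian covariate. Assumption 3.1 holds because $0.8\|A\|=0.8\sqrt3<1.4$.

The truth is analytic and belongs to a two-parameter family, in which it can be estimated at rate $n^{-1/2}$. PxG estimates each of the four nonzero partial correlation curves with mean absolute error of exact order $n^{-2/7}(\log n)^{1/7}$. It overestimates every diagonal entry of $\Omega_0$ by at least this order, on average against any nonzero, nonnegative, compactly supported Lipschitz weight. The same averages of $\Sigma_0$ are estimated to within $n^{-3/7}$, up to logarithms.

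## 5 Discussion

Partition averaging consistently recovers smooth partial correlation curves, but its rate for a scalar covariate is the same for all nonconstant $C^2$ curves. Its uncertainty statements about average precision are asymptotically invalid wherever the precision matrix varies. Theorem 3.2 identifies the cause: the posterior nearly matches covariances on average, and matrix inversion is convex.

Several questions remain. For $p\ge2$ our contraction bounds differ by a factor $\log n$, because the proof of Lemma 3.1 is one-dimensional. Our upper bounds concern bounded functions of $\Omega$, and we prove only a lower bound for the uncapped estimate $\widehat\Omega_i$. We make no claim about edge inclusion probabilities, the pseudo-likelihood version of PxG, or discontinuous covariate densities such as the uniform.

## Appendix A: Proof of Lemma 3.1

Counting zeros along the heat flow is an idea used by Kalai et al. (2010) for finite Gaussian combinations. Here we plant a small oscillation and count the components needed to produce its sign changes. Let $Z(u)$ denote the number of cyclic sign changes of $u$ on $\mathbb T$. Put
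$$\gamma=1/1500,\qquad k=\lfloor\sqrt{\log(1/\delta)}/s\rfloor,\qquad \eta=e^{-k^2s^2/2}\ge\sqrt\delta,$$
and let $N=\#\{j:\sigma_j\le s\}$.

*Step 1: the wide components.* The components with $\sigma_j>s$ sum to $\vartheta_{s^2}*\nu$, where $\nu\ge0$ and $\|\nu\|_1\le\gamma$. Let $g$ be the de la Vallée Poussin mean of $\nu$ that preserves the frequencies of modulus at most $2k$. Then $\deg g\le4k$ and $\|g\|_1\le3\gamma$.

The $r$th Hermite polynomial has Gaussian second moment $r!$, so $\|\vartheta_{s^2}^{(r)}\|_1\le s^{-r}\sqrt{r!}$. Proposition E.2 with $r=\lfloor k^2s^2\rfloor\ge1$ gives
$$\|\vartheta_{s^2}*(\nu-g)\|_1\le\frac\pi2\cdot4\gamma\,\frac{\sqrt{r!}}{(2ks)^r}\le2\pi\gamma2^{-r}\le4\pi\gamma\eta.\tag{A.1}$$

*Step 2: few initial sign changes.* Let $T=g-1-\frac14\cos kx$ and $g^*=\sum_{r\ge0}(8k)^{-r}|g^{(r)}|$. By Bernstein's inequality, $g^*$ is continuous and $\|g^*\|_1\le6\gamma$. The open set $E=\{g^*>1/4\}$ therefore has length at most $24\gamma$, and $T\le-1/2$ outside $E$.

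Let $J$ be a component arc of $E$, with an endpoint $x_0$. For complex $\zeta$, Taylor's series gives
$$|g(x_0+\zeta)|\le\tfrac14e^{8k|\zeta|},\qquad |T(x_0+\zeta)|\le\tfrac32e^{8k|\zeta|}.$$
If $T$ vanishes at a point of $J$, then $g\ge3/4$ there, so $8k|J|\ge\log3$. Jensen's formula on the disc of radius $e|J|$ about $x_0$ then bounds the number of zeros in $J$ by $\log3+8ek|J|\le30k|J|$. Summing over the arcs gives $Z(T)\le720\gamma k\le k/2$.

*Step 3: the narrow components.* For continuous $u$, $t>0$ and $r$ positive point masses,
$$Z\Big\{\vartheta_t*\Big(u+\sum_{j\le r}w_j\delta_{\mu_j}\Big)\Big\}\le Z(u)+2r.$$
To see this, spread each mass uniformly over a short arc. The sum is then positive on these arcs and unchanged elsewhere, which adds at most $2r$ sign changes. Apply Proposition E.1 and shrink the arcs, using that $Z$ is lower semicontinuous under pointwise limits.

Now run the heat flow from $T$ for time $s^2$, inserting the mass of each narrow component at time $s^2-\sigma_j^2$. The result is
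$$U=\vartheta_{s^2}*T+\sum_{\sigma_j\le s}w_j\vartheta_{\sigma_j^2}(\cdot-\mu_j),\qquad Z(U)\le k/2+2N.$$

*Step 4: many final sign changes.* By (A.1),
$$\|U+\tfrac\eta4\cos kx\|_1=\|F-1-\vartheta_{s^2}*(\nu-g)\|_1\le\delta+4\pi\gamma\eta\le\eta/8.$$
Each of the $2k$ half-waves of $-\frac\eta4\cos kx$ has $L^1$ norm $\eta/(2k)$. On all but at most $k/4$ of them, $U$ therefore takes the sign of the half-wave somewhere. Hence $Z(U)\ge3k/2$, and $N\ge k/2\ge\sqrt{\log(1/\delta)}/(4s)$. ∎

## Appendix B: Posterior Behavior of the Components

Assumption 3.1 is in force from now on, and $n$ is large. Put $\ell=\log n$ and $s=\sqrt{\epsilon_n}$, so that
$$n\epsilon_n^2=s^{-p-2}\ell^{p/2}.$$
Let $Q$ be the joint law of $(\Theta,z,\mathcal D_n)$ under the model, and $q_n$ the corresponding density of the data. For a function $\xi(x,y,\theta)$, write
$$P_\Theta\xi=\sum_j\pi_j\int\xi(x,y,\theta_j)k_{\theta_j}(x,y)\,dx\,dy,\qquad \mathbb P_n\xi=\frac1n\sum_i\xi(x_i,y_i,\theta_{z_i}).$$

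### B.1 The marginal likelihood

**Lemma B.1.** *There is $A_0\ge1$ such that, with $m=A_0n\epsilon_n^2$, we have $q_n(\mathcal D_n)\ge e^{-m}\prod_ip_0(x_i,y_i)$ with probability tending to one.*

*Proof.* Let $\delta=s/\sqrt\ell$. For $u\in\delta\mathbb Z^p\cap(-\pi/2,\pi/2)^p$ put $\mu=(\tan u_k)_{k\le p}$, and retain the points with $\|\mu\|\le2\ell$. There are $N\le C\delta^{-p}\le n$ of them. Define
$$\theta_u=\big(\mu,\ s(1+\|\mu\|^2),\ \Omega_0(\mu)\big),\qquad w_u=\delta^pf_0(\mu)\prod_k(1+\mu_k^2),\qquad M=\sum_uw_u\le C.$$

*Approximation.* Fix $(x,y)$ in $\mathcal B=\{\|x\|\le\ell,\|y\|\le\ell\}$. Write $u_k=\arctan x_k+sa_kt_k$, where $a_k=(1+\|x\|^2)/(1+x_k^2)\ge1$. Then $t$ runs over a shifted lattice with spacings $h_k=\delta/(sa_k)\le\ell^{-1/2}$. Call $u$ *near* $x$ if $\|t\|\le\ell$. All near lattice points are among those retained.

Let $R$ stand for a bound of the form $C(1+\|x\|+\|y\|+\|t\|)^C$. For near points, $sR\to0$ uniformly, and
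$$\mu_k-x_k=s(1+\|x\|^2)\{t_k+sa_kx_kt_k^2+O(s^2R)\},$$
$$1+\|\mu\|^2=(1+\|x\|^2)\{1+2sx^Tt+O(s^2R)\}.$$
Thus $(\mu-x)/\sigma=t+sH(t)+O(s^2R)$, with $H$ homogeneous quadratic. We also have
$$w_uk_{\theta_u}(x,y)=(\delta/s)^p\,\Psi(\mu)\,\phi_1\{(\mu-x)/\sigma\},\qquad \Psi(\mu)=\frac{p_0(\mu,y)\prod_k(1+\mu_k^2)}{(1+\|\mu\|^2)^p},$$
where $\phi_1$ here denotes the standard normal density. Expanding $\log\Psi$ to second order about $x$ gives
$$w_uk_{\theta_u}(x,y)=p_0(x,y)\Big(\prod_kh_k\Big)\phi_1(t)\{1+sP(t)+O(s^2R)\}.$$
The polynomial $P$ is odd, has degree at most three, and has coefficients polynomially bounded in $(x,y)$.

Since $h_k\le\ell^{-1/2}$, Poisson summation shows that the lattice moments of $\phi_1$ up to order three equal its true moments up to $O(n^{-2})$. Omitting $\|t\|>\ell$ costs another $O(n^{-2})$, and absolute lattice moments of each fixed order are bounded. The sum $p_*$ of the near terms therefore satisfies
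$$|p_*/p_0-1|\le Cs^2(1+\|x\|+\|y\|)^C\quad\text{on }\mathcal B.$$

Atoms with $\|\mu\|>\ell/2$ have total weight $O(n^{-2})$. Under any other atom, $\|y\|\le\ell$ and $\|x-\mu\|\le\sigma\ell/2$ with probability $1-O(n^{-2})$. In that case $(x,y)\in\mathcal B$ and $u$ is near $x$. Hence
$$M=\int_{\mathcal B}p_*+O(n^{-2})=1+O(s^2).$$

Put $r=\{p_*/(Mp_0)-1\}1_{\mathcal B}$. Then $|r|\le1/2$, $P_0r=O(n^{-2})$ and $P_0r^2\le Cs^4$. By $\log(1+r)\ge r-r^2$ and Chebyshev's inequality, with probability tending to one all observations lie in $\mathcal B$ and
$$\sum_i\log\{1+r(x_i,y_i)\}\ge-Cns^4.\tag{B.1}$$

*Prior mass.* Number the retained atoms $1,\dots,N$ and set $w_j'=(1-2/n)w_j/M+n^{-2}$. Then $\beta_j'=w_j'/(1-\sum_{l<j}w_l')$ lies in $[n^{-2},1-1/n]$. Consider the event that, for every $j\le N$, the stick $\beta_j$ lies in $[(1-1/n)\beta_j',\beta_j']$ and $\theta_j$ lies within $n^{-2}$ of the $j$th retained atom.

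On $\mathcal B$, the gradient of $\log k_\theta$ near these atoms is at most $\ell^Cs^{-3}=o(n)$. On the event we therefore have $p_\Theta\ge(1-4/n)(1+r)p_0$ throughout $\mathcal B$.

Each stick constraint has probability at least $n^{-C}$. So does each constraint on $\Omega_j$, by using the complete graph. Near the atoms $(1+\|\mu\|^2)/\sigma^2\le Cs^{-2}$, so each constraint on $(\mu_j,\sigma_j)$ has probability at least $n^{-C}e^{-C/s^2}$. The event thus has probability at least $e^{-CN/s^2}\ge e^{-Cn\epsilon_n^2}$. Combining this with (B.1) proves the lemma. ∎

### B.2 Typical posterior draws

Say that a property of $(\Theta,z,\mathcal D_n)$ holds *typically* if $n$ times the posterior probability of its failure tends to zero in $P_0$-probability. For any event $E$,
$$E_0\big[\Pi(E\mid\mathcal D_n)\,1\{q_n\ge e^{-m}p_0^{\otimes n}\}\big]\le e^mQ(E).$$
A property that fails with $Q$-probability $O(e^{-2m})$ is therefore typical. This change of measure is standard; see Castillo (2008) and Kleijn (2021).

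**Lemma B.2.** *For a suitable integer $K\le Cm$, the following hold typically.*

1. *$\max_iz_i\le K$, $\ \sum_{j>K}\pi_j\le1/n$, and $\sum_{j\le K}\max(1,\sigma_j^{-2})\le Cm$.*
2. *$h(p_\Theta,p_0)\le C\epsilon_n$.*
3. *For a given $\xi$, possibly depending on $n$ and $\Theta$, with $P_\Theta|\xi|^r\le r!B^r\nu_\Theta$ for all $r\ge2$,*
$$|\mathbb P_n\xi-P_\Theta\xi|\le CB(\epsilon_n\sqrt{\nu_\Theta}+\epsilon_n^2).$$

*Proof.* The first two claims of part 1 each fail with $Q$-probability at most $n\{\alpha/(1+\alpha)\}^K$. The third follows from a Chernoff bound, since $Ee^{b_2\sigma^{-2}/2}=2^{b_1}$. Part 3 is Proposition E.3, applied under $Q$ given $\Theta$ with $t=2m$.

For part 2 we use a stick-breaking sieve, following Shen et al. (2013). Let $K'=\lceil6m/\ell\rceil$. The variable $-\log\sum_{j>K'}\pi_j$ is gamma with shape $K'$ and rate $\alpha$. Since $m\ge n^{3/7}$,
$$Q\Big(\sum_{j>K'}\pi_j>1/n\Big)\le(e\alpha\ell/K')^{K'}\le e^{-2m}.$$
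Put $t_j=\lceil2+\|\mu_j\|+\sigma_j+\sigma_j^{-1}+\|\Omega_j\|+\|\Sigma_j\|\rceil$. It has a finite moment of some positive order, by Proposition E.5 for the last term. Markov's inequality gives $\prod_{j\le K'}t_j\le e^{Cm}$, except with probability $e^{-2m}$.

The number of integer sequences satisfying this bound is at most $e^{2Cm}(\sum_{t\ge1}t^{-2})^{K'}$. Given $t_j$, the kernel is $Ct_j$-Lipschitz in $L^1$ as a function of its parameters. The possible $k_{\theta_j}$ are thus covered by $(nt_j)^C$ balls of radius $1/n$. Rounding the weights to multiples of $n^{-2}$, we cover the sieve by $e^{Cm}$ balls of $L^1$ radius $C/n$, hence of Hellinger radius $o(\epsilon_n)$.

Apply Proposition E.4 with $\epsilon=C'\epsilon_n$ and $C'$ large. The test accepts with $P_0$-probability tending to one. The event that it accepts while $p_\Theta$ is in the sieve and $h(p_\Theta,p_0)\ge\epsilon$ has $Q$-probability at most $e^{-2m}$. ∎

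We will mostly use part 3 in the following form: if $|\xi|\le C$ and typically $P_\Theta\xi^2\le C\epsilon_n$, then typically
$$|\mathbb P_n\xi-P_\Theta\xi|\le C\epsilon_n^{3/2}.\tag{B.2}$$

### B.3 Upper bounds on dispersion and width

Let $d(x,\Omega)=\min\{1,\|\Omega-\Omega_0(x)\|\}$ and $V(\Theta)=P_\Theta d^2$. For $u\in\{e_k+e_l:k\le l\}$, put
$$a_u(\Omega)=e^{-u^T\Sigma u/2},\qquad A_u(x,\Omega)=a_u(\Omega)-a_u\{\Omega_0(x)\}.$$
The map $\Omega\mapsto(a_u)_u$ is a diffeomorphism of the cone onto a bounded open set. Since $\mathcal K$ is compact, the vector $A=(A_u)_u$ satisfies
$$c\,d\le\|A\|\le C\,d.\tag{B.3}$$

Write $E_\Omega$ for expectation over $y\sim N_q(0,\Sigma)$. For every integer $r\ge0$,
$$a_u(\Omega)^r=E_\Omega\cos(\sqrt r\,u^Ty).\tag{B.4}$$
Hence $\|A\|^2=E_\Omega\psi(x,y)$ for a bounded function $\psi$ that does not depend on $\Omega$, and $P_0\psi=0$. This is a bounded form of the moment test for mixing (Lindsay, 1989). It follows that, typically,
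$$V(\Theta)\le C(P_\Theta\psi-P_0\psi)\le C\|p_\Theta-p_0\|_1\le Ch(p_\Theta,p_0)\le C\epsilon_n.\tag{B.5}$$

**Lemma B.3.** *Let $F$ be a vector-valued $C^1$ function whose derivative does not vanish on a compact set $J$. There are $c,\tau_0>0$ such that, for all $a,\mu,\sigma$, all $0<\tau\le\min(\sigma,\tau_0)$ and all Borel $J'\subset J$,*
$$\int_{\mathrm{dist}(x,J')\le\tau}\min\{1,\|a-F(x)\|^2\}\,\phi_\sigma(x-\mu)\,dx\ge c\tau^2\int_{J'}\phi_\sigma(x-\mu)\,dx.$$

*Proof.* By a finite cover, we may assume that $\|F(x\pm\tau e_k)-F(x)\|\ge c\tau$ on $J$ for one coordinate $k$. Let $x'=x\pm\tau e_k$, with the step directed toward $\mu_k$. Then $\phi_\sigma(x'-\mu)\ge e^{-1/2}\phi_\sigma(x-\mu)$, and one of $\|a-F(x)\|$, $\|a-F(x')\|$ is at least $c\tau/2$. The values of the left integrand at $x$ and $x'$ thus sum to at least $c\tau^2\phi_\sigma(x-\mu)$. Integrate over $J'$, noting that $x\mapsto x'$ consists of two translations. ∎

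Let $W$ be a scalar or matrix-valued Lipschitz function with compact support $J\subset\mathcal O$. Put
$$W_\theta=\int W\phi_\sigma(\cdot-\mu),\qquad U_W(x,\theta)=\|W(x)-W_\theta\|^2+\min(1,\sigma^2)\|W_\theta\|^2.$$
The Gaussian Poincaré inequality for $\sigma\le1$, and a second-moment bound for $\sigma>1$, give
$$\int U_W\,\phi_\sigma(\cdot-\mu)\le C\min(1,\sigma^2)\int_J\phi_\sigma(\cdot-\mu).$$
Lemma B.3 with $F=\Omega_0$ now shows that
$$P_\Theta U_W\le CV(\Theta).\tag{B.6}$$

### B.4 Lower bounds on width and dispersion

**Lemma B.4.** *For every nondegenerate closed cube $J\subset\mathcal O$ there are $c_1,c_2>0$ such that, with $\tau=c_1\sqrt{\underline\epsilon_n}$, typically*
$$\sum_{\sigma_j>\tau}\pi_j\int_J\phi_j\ge c_2.$$

*Proof.* Work on the events in parts 1 and 2 of Lemma B.2.

Let $p=1$ and $J=[x_0-L,x_0+L]$, and put $W(x)=(1-|x-x_0|/L)_+/f_0(x)$. By (B.5), (B.6) and Cauchy–Schwarz,
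$$\Big\|\sum_{j\le K}\pi_jW_{\theta_j}\phi_j-Wf_0\Big\|_1\le C\{n^{-1}+V(\Theta)^{1/2}+\|f_\Theta-f_0\|_1\}\le Cs.$$
The $L$-periodization of $Wf_0$ is identically one. Periodize the sum and rescale the circle by $\lambda=2\pi/L$. We obtain a mixture as in Lemma 3.1, with weights $\lambda\pi_jW_{\theta_j}$, widths $\lambda\sigma_j$ and error at most $n^{-1/8}$.

Take $c_2=(1500\lambda\|W\|_\infty)^{-1}$. If the conclusion fails, Lemma 3.1 yields at least $c\sqrt\ell/\tau$ indices $j\le K$ with $\sigma_j\le\tau$. Then
$$\sum_{j\le K}\sigma_j^{-2}\ge c\sqrt\ell\,\tau^{-3}=c\,c_1^{-3}n\epsilon_n^2,$$
which contradicts Lemma B.2 when $c_1$ is small.

Let $p\ge2$ and $c_1=1$. At most $Cm\tau^2$ indices $j\le K$ have $\sigma_j\le\tau$. Each such component has at least half its mass within distance $\sqrt{2p}\,\tau$ of its center. The union of these balls has volume at most $Cm\tau^{p+2}\le C/\ell$. Since $f_0$ is bounded and $\|f_\Theta-f_0\|_1\le C\epsilon_n$, these components have total weight $o(1)$. The sum in the lemma is therefore $\int_Jf_0-o(1)$. ∎

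Write $\Delta_\varphi(x,\Omega)=\varphi(\Omega)-\varphi\{\Omega_0(x)\}$.

**Lemma B.5.** *Let $\varphi$ be measurable and $C^1$ near $\mathcal K$. Suppose $\varphi\circ\Omega_0$ has nonzero derivative somewhere in an open set $\mathcal U$. There is $c>0$ such that, for every fixed $\eta>0$, typically*
$$P_\Theta\big[\Delta_\varphi^2\,1\{x\in\mathcal U,\ d\le\eta\}\big]\ge c\underline\epsilon_n.$$
*The constant $c$ does not depend on $\eta$.*

*Proof.* Choose a closed cube $J\subset\mathcal U$ on which the derivative does not vanish. Then $J\subset\mathcal O$. Take $\tau$ from Lemma B.4 and put $J_j=\{x\in J:d(x,\Omega_j)\le\eta/2\}$. By Markov's inequality, typically
$$\sum_{\sigma_j>\tau}\pi_j\int_{J_j}\phi_j\ge c_2-4V(\Theta)/\eta^2\ge c_2/2.$$
For large $n$, every point within $\tau$ of $J_j$ lies in $\mathcal U$ and has $d(x,\Omega_j)\le\eta$. Apply Lemma B.3 with $F=\varphi\circ\Omega_0$, $a=\varphi(\Omega_j)$ and $J'=J_j$, and sum over $j$. ∎

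## Appendix C: Proof of Theorem 3.1

*Part 1.* The upper bound is in Lemma B.2. Lemma B.5, applied to a nonconstant entry of $\Omega_0$ with $\eta=1/2$, gives $V(\Theta)\ge c\underline\epsilon_n$ typically. The lower bound follows from (B.5).

*Part 2.* Expand $\varphi$ in the coordinates $(a_u)_u$. By (B.3) and the boundedness of $\varphi$, there is a bounded vector function $\gamma(x)$ such that, for all $x$ and $\Omega$,
$$|\Delta_\varphi|\le Cd,\qquad |\Delta_\varphi-\gamma(x)^TA|\le Cd^2.\tag{C.1}$$
Let
$$\bar\Delta_\Theta(x,y)=\sum_j\pi_jk_{\theta_j}(x,y)\Delta_\varphi(x,\Omega_j)\big/p_\Theta(x,y).$$
Then $\widehat\varphi_i-\varphi\{\Omega_0(x_i)\}=E\{\bar\Delta_\Theta(x_i,y_i)\mid\mathcal D_n\}$.

The $L^1$ distance between $N_q(0,\Sigma_j)$ and $N_q\{0,\Sigma_0(x)\}$ is at most $Cd(x,\Omega_j)$. Replacing the first by the second and using (C.1), we get
$$P_\Theta|\bar\Delta_\Theta|\le C\sum_u\int\Big|\sum_j\pi_j\phi_j(x)A_u(x,\Omega_j)\Big|\,dx+CV(\Theta).$$
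By (B.4), the inner sum equals
$$\int\big[\cos(u^Ty)-a_u\{\Omega_0(x)\}\big](p_\Theta-p_0)(x,y)\,dy.$$
Thus typically $P_\Theta|\bar\Delta_\Theta|\le C\epsilon_n$, and (B.2) gives $\mathbb P_n|\bar\Delta_\Theta|\le C\epsilon_n$. Since $\bar\Delta_\Theta$ is bounded, taking posterior expectations proves part 2.

*Part 3.* We construct a bounded function of one observation that is positively correlated with $\Delta_\varphi$. For small $\kappa>0$, let
$$g(t)=\min\{1,\kappa\log_+(\kappa/t)\},\qquad g(0)=1.$$
This function equals one near zero, vanishes for $t\ge\kappa$, and satisfies $|g(t)-g(t')|\le\kappa|\log(t/t')|$. Choose a polynomial $\tilde g$ with $|\tilde g(t)-g(|t|)|\le\kappa$ on $[-1,1]$. By (B.4), there is a bounded function $S(x,y)$, not depending on $\Omega$ or $n$, with
$$E_\Omega S(x,y)=\sum_u\gamma_u(x)A_u\,\tilde g(A_u).$$

Since $|A_u|\log(\|A\|/|A_u|)\le\|A\|$, the right side is $g(\|A\|)\gamma^TA+O(\kappa d)$. By (C.1) and the vanishing of $g$ beyond $\kappa$, it is also $g(\|A\|)\Delta_\varphi+O(\kappa d)$. The implied constants do not depend on $\kappa$. Therefore
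$$P_\Theta(\Delta_\varphi S)\ge P_\Theta\{g(\|A\|)\Delta_\varphi^2\}-C\kappa V(\Theta).$$

For $p=1$, Lemma B.5 and (B.5) show that the right side is typically at least $(c-C\kappa)\epsilon_n$, with $c,C$ independent of $\kappa$. Fix $\kappa<c/(2C)$. By (B.2), typically $\mathbb P_n(\Delta_\varphi S)\ge c\epsilon_n/3$. Taking posterior expectations, with probability tending to one,
$$\frac1n\sum_iS(x_i,y_i)\big[\widehat\varphi_i-\varphi\{\Omega_0(x_i)\}\big]\ge c\epsilon_n/4.$$
Dividing by $\|S\|_\infty$ completes the proof. ∎

## Appendix D: Proof of Theorem 3.2

Work on the event $\max_i\|y_i\|\le\ell$, whose probability tends to one. For an occupied cluster $j$, let $n_j$ be its size and $S_j=\sum_{z_i=j}y_iy_i^T$. Let $\mathcal F$ be generated by the data, the allocations and all $(\mu_j,\sigma_j)$.

**Lemma D.1.** *Uniformly over allocations and occupied clusters,*
$$E(\|n_j\Sigma_j-S_j\|\mid\mathcal F)\le C\ell^3\sqrt{n_j}.$$

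*Proof.* Put $\nu=n_j+b-2>1$ and $\bar S=(D+S_j)/\nu$, so that $cn^{-1}I\preceq\bar S\preceq C\ell^2I$. Let $\lambda_k$ be the eigenvalues of $\bar S\Omega$ and let $L=\sum_k(\lambda_k-1-\log\lambda_k)\ge0$.

Given $\mathcal F$, the matrix $\Omega_j$ has density proportional to $e^{-\nu L/2}$ with respect to a fixed measure. That measure is a positive combination of the Lebesgue measures on the cones of all graphs. Since $L\ge\frac12\mathrm{tr}(\bar S\Omega)-q\log2$, we have $\int e^{-\nu L/4}\le n^C$. On the ball $\|\Omega-\bar S^{-1}\|\le1/n$ in the cone of the complete graph, $\nu L\le1$, so $\int e^{-\nu L/2}\ge n^{-C}$. Thus $E(e^{\nu L/4}\mid\mathcal F)\le n^C$, and Jensen's inequality gives $E(L\mid\mathcal F)\le C\ell/\nu$.

We have $\Sigma_j\succeq\bar S/\lambda_{\max}$ and $(1-1/\lambda_{\max})_+\le\sqrt{2L}$. With $t=\|\bar S\|\sqrt{2L}$, it follows that $\Sigma_j-\bar S+tI\succeq0$. Hence
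$$\|\Sigma_j-\bar S\|\le\mathrm{tr}(\Sigma_j-\bar S)+(q+1)t.$$
The trace has conditional mean zero by Proposition E.5, so $E(\|\Sigma_j-\bar S\|\mid\mathcal F)\le C\ell^{5/2}\nu^{-1/2}$. Finally, $\|n_j\bar S-S_j\|=\|D-(b-2)\bar S\|\le C\ell^2$. ∎

**Lemma D.2.** *Let $W$ be a matrix-valued Lipschitz function with compact support in $\mathcal O$, and let $T_W=\mathbb P_n\mathrm{tr}[W(x)\{\Sigma-\Sigma_0(x)\}]$. With probability tending to one, $E(|T_W|\mid\mathcal D_n)\le Cr_n$.*

*Proof.* Replacing $\Sigma_0(x)$ by $yy^T$ changes $T_W$ by a function of the data of order $O_{P_0}(n^{-1/2})$, which is negligible compared with $r_n$. Call the result $T'$. Define
$$\xi=\mathrm{tr}[\{W(x)-W_\theta\}(\Sigma-yy^T)]\,1\{\|\Sigma\|\le2\ell^2\},\qquad D_j=\frac1{n_j}\sum_{z_i=j}\|W(x_i)-W_{\theta_j}\|.$$
If $\|\Sigma_j\|>2\ell^2$, then $\|\Sigma_j-y_iy_i^T\|\le3\|n_j\Sigma_j-S_j\|/n_j$ for each $i$ in cluster $j$. Writing $W=W_\theta+(W-W_\theta)$, we obtain
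$$|T'|\le|\mathbb P_n\xi|+\frac Cn\sum_{n_j>0}(\|W_{\theta_j}\|+D_j)\,\|n_j\Sigma_j-S_j\|.$$
The coefficients are $\mathcal F$-measurable, so Lemma D.1 gives
$$E(|T'|\mid\mathcal D_n)\le E(|\mathbb P_n\xi|+C\ell^3Y\mid\mathcal D_n),\qquad Y=\frac1n\sum_{n_j>0}(\|W_{\theta_j}\|+D_j)\sqrt{n_j}.$$

Within a component, $y$ is independent of $x$ and has covariance $\Sigma$. Hence $P_\Theta\xi=0$ and $P_\Theta|\xi|^r\le r!(C\ell^2)^rP_\Theta U_W$ for $r\ge2$. By Lemma B.2, (B.5) and (B.6), typically $|\mathbb P_n\xi|\le C\ell^2\epsilon_n^{3/2}$.

By (B.2), typically $\mathbb P_nU_W\le C\epsilon_n$ as well. Cauchy–Schwarz and Lemma B.2 then give
$$Y\le\frac1n\Big\{\sum_{j\le K}\max(1,\sigma_j^{-2})\Big\}^{1/2}(2n\mathbb P_nU_W)^{1/2}\le C\epsilon_n^{3/2}.$$
For all draws, $|\mathbb P_n\xi|\le C\ell^2$ and $Y\le C$. Atypical draws therefore contribute only $o_{P_0}(\ell^3/n)$. ∎

*Proof of the theorem.* Statement 1 is Lemma D.2 with $W=we_ke_l^T$.

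For the precision matrix, use the identity
$$\Omega-\Omega_0+\Omega_0(\Sigma-\Sigma_0)\Omega_0=(\Omega-\Omega_0)\Sigma(\Omega-\Omega_0)\succeq0.\tag{D.1}$$
Together with Lemma D.2 for $W=w\Omega_0e_ke_l^T\Omega_0$, it gives $B_n\succeq-Cr_nI$.

Now let $\varphi(\Omega)=\min(v^T\Omega v,2\Lambda)$. We claim that
$$\Delta_\varphi+v^T\Omega_0(\Sigma-\Sigma_0)\Omega_0v\ge(2\Lambda)^{-1}\|(\Omega-\Omega_0)v\|^2\,1\{d\le1/2\}.\tag{D.2}$$
If the cap is inactive, this follows from (D.1), because $d\le1/2$ implies $\|\Omega\|\le2\Lambda$. If the cap is active, the right side is zero and the left side is at least $2\Lambda-2v^T\Omega_0v\ge0$.

Choose $x_*$ with $w(x_*)>0$ and an index $k$ such that $e_k^T\Omega_0v$ has nonzero derivative at $x_*$. Put
$$\xi=w\,\{e_k^T(\Omega-\Omega_0)v\}^2\,1\{d\le1/2\}\ge0.$$
Apply Lemma B.5 to the function $e_k^T\Omega v$ on $\mathcal U=\{w>w(x_*)/2\}$, and then apply (B.2). Typically $\mathbb P_n\xi\ge c\underline\epsilon_n$. With $W=w\Omega_0vv^T\Omega_0$, inequality (D.2) gives
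$$\mathbb P_n\{w\,v^T(\Omega-\Omega_0)v\}\ge\mathbb P_n(w\Delta_\varphi)\ge(2\Lambda)^{-1}\mathbb P_n\xi-|T_W|.\tag{D.3}$$

Take posterior expectations and use Lemma D.2 with $r_n=o(\underline\epsilon_n)$. This completes statement 2 and proves its capped version. Statement 4 follows from (D.3), Markov's inequality for $|T_W|$, and $\mathbb P_n(w\,v^T\Omega_0v)=T_0+O_{P_0}(n^{-1/2})$.

For statement 3, put $\chi(x)=w(x)\sum_j\pi_j(x)\Delta_\varphi(x,\Omega_j)$. This function is bounded, with $\int\chi f_\Theta=P_\Theta(w\Delta_\varphi)$ and $\int\chi^2f_\Theta\le CV(\Theta)$. The inequality
$$|f_0-f_\Theta|\le2\sqrt{f_\Theta}\,\big|\sqrt{f_0}-\sqrt{f_\Theta}\big|+\big(\sqrt{f_0}-\sqrt{f_\Theta}\big)^2$$
shows that typically $|\int\chi(f_0-f_\Theta)|\le C\epsilon_n^{3/2}$. By (B.2), typically $|\int\chi f_0-\mathbb P_n(w\Delta_\varphi)|\le C\epsilon_n^{3/2}$. Both terms are bounded. Taking posterior expectations, and using the capped version of statement 2 and $v^T\Omega v\ge\varphi(\Omega)$, proves statement 3. ∎

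## Appendix E: Auxiliary Results

**Proposition E.1** (Pólya, 1933; Mairhuber et al., 1959). *For bounded piecewise continuous $u$ on $\mathbb T$ and $t>0$, $Z(\vartheta_t*u)\le Z(u)$.*

**Proposition E.2** (Bernstein and Bohr–Favard inequalities; DeVore and Lorentz, 1993, Chapters 4 and 7). *A trigonometric polynomial $g$ of degree at most $k$ satisfies $\|g'\|\le k\|g\|$ in $L^1$ and in $L^\infty$. If a smooth function $f$ on $\mathbb T$ has no frequencies of modulus less than $k$, then $\|f\|_1\le(\pi/2)k^{-r}\|f^{(r)}\|_1$ for every $r\ge1$.*

**Proposition E.3** (Boucheron et al., 2013, Theorem 2.10). *If $\xi_i$ are i.i.d. with $E|\xi_1|^r\le r!B^r\nu$ for all $r\ge2$, then with probability at least $1-2e^{-t}$,*
$$\Big|n^{-1}\sum_i\xi_i-E\xi_1\Big|\le2B\sqrt{\nu t/n}+Bt/n.$$

**Proposition E.4** (Le Cam–Birgé tests; Ghosal and van der Vaart, 2017, Appendix D). *Suppose a set of densities is covered by $N$ Hellinger balls of radius $\epsilon/4$. There is a test of $p_0$ with type I error at most $Ne^{-cn\epsilon^2}$, and type II error at most $e^{-cn\epsilon^2}$ at every member of the set at distance at least $\epsilon$ from $p_0$. The constant $c$ is universal.*

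**Proposition E.5** (cf. Roverato, 2002). *If $\Omega$ has density proportional to $|\Omega|^{\nu/2}e^{-\nu\mathrm{tr}(S\Omega)/2}$ on the cone of any graph, with $\nu>0$ and $S\succ0$, then $E\,\mathrm{tr}(\Omega^{-1})=\mathrm{tr}\,S$.*

*Proof.* Fix all entries except $\Omega_{kk}$. Its admissible values form a half-line, at both ends of which the density vanishes. The derivative of the density in $\Omega_{kk}$ is $\frac\nu2(\Sigma_{kk}-S_{kk})$ times the density. Integrate, using Tonelli's theorem, and sum over $k$. ∎
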